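# Lossless Prediction-Powered E-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When estimating a mean, a model that leaves a fraction $\eta$ of the variance unexplained lets about $\eta n$ labels, together with cheap data, do the work of $n$ labels. Prediction-powered e-values carry the validity of this approach to general inference tasks, but leave open whether the savings carry over. We prove that they do, exactly and in finite samples. If a data collection scheme is as precise as $n$ labels for every mean, then every e-value on $n$ labels has an explicit prediction-powered counterpart with no loss of expected log-growth. The hypothesis and the e-value are arbitrary, and the exchange rate is sharp. Validity here depends on the model's accuracy, and we show that this is unavoidable for general hypotheses. For goodness-of-fit, two-sample, independence and several conditional independence problems, we then remove this dependence. Any test with $n$ labels and margin $\Delta$ yields a test martingale that is valid for every model and, given the law of an accurate model's predictions, rejects after $O(\eta n+1/\Delta)$ labels. Both terms are necessary.

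## 1 Introduction

Many studies have plenty of cheap data and few expensive labels. Prediction-powered inference (Angelopoulos et al., 2023a) imputes the missing labels with a model and corrects the resulting bias with the labels at hand, much as in augmented inverse probability weighting (Robins et al., 1994). Its benefit is usually summarized by an *effective sample size*: the number of labels a classical estimator would need to reach the same variance.

This summary is well understood for means and other Z-estimation problems (Angelopoulos et al., 2023b), including under active labelling (Zrnic & Candès, 2024; Ma & Candès, 2026; Sfyraki & Wang, 2026). It extends to U-statistics (Kim et al., 2024) and asymptotically normal estimators (Miao & Lu, 2024). It has no evident meaning for a high-dimensional test or a causal discovery algorithm, which need not resemble an average. Kania et al. (2026) obtain optimal tests with predictions, but there the predictions concern the parameter and not the labels.

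Csillag et al. (2025) reached such tasks through e-values, that is, nonnegative statistics with expectation at most one under the null. They debias each factor of an e-value $\prod_i e_i(Y_i)$. To keep a factor with range $[a_i,b_i]$ nonnegative, they label with probability at least $1-a_i/b_i$, so a small budget requires shrinking the bets. Their growth bound loses a term at every step, and the bets can use only those past labels that were collected. This leaves open how many labels predictions can save for a general procedure.

We show that **the effective sample size for means is an effective sample size for every e-value**.

**Our contributions**

1. We convert any statistic of $n$ labels into a prediction-powered one with the same mean and no larger variance (Theorem 2.2). From this we build a counterpart of any e-value with no loss of expected log-growth (Theorem 2.3). The label cost is sharp (Proposition 2.4). Confidence sets and general algorithms follow.
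2. We prove that, for arbitrary hypotheses, no method that is valid for all models can save more than a constant factor (Theorem 2.6).
3. For hypotheses under which the data can be resampled, we obtain validity for all models with $O(\eta n+1/\Delta)$ labels, starting from any base test (Theorem 2.7). Neither term can be removed (Proposition 2.8).

Several ingredients come from elsewhere. In information theory, domination of one channel by another in $\chi^2$-divergence is equivalent to the "less noisy" order of Körner & Marton (1977), and this order tensorizes (Makur & Polyanskiy, 2018; Polyanskiy & Wu, 2017). Theorem 2.3 was suggested by these facts. It gives a single explicit statistic that works for all laws at once and allows adaptive data collection. The inequality in its proof is the scalar case of Kosaki's (1986) formula for relative entropy. Theorem 2.7 uses the stability of bagging (Soloff et al., 2024), a hybrid argument (Yao, 1982), bets on witness functions (Shekhar & Ramdas, 2024), and the debiased factors of Csillag et al. (2025).

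## 2 A Lossless Method

We first treat arbitrary statistics, then e-values and the procedures built from them, and finally validity under an untrusted model. Proofs are in Appendix A.

We write $Qf=\int f\,dQ$ and use $\mathrm{TV}$ for total variation distance. Inequalities between measures hold on every measurable set.

### 2.1 From means to arbitrary statistics

Let $(X_i,Y_i)$ be i.i.d., where $X_i$ is cheap and the label $Y_i\sim Q$ takes values in a measurable space $\mathcal Y$. We collect $Y_i$ when $\xi_i=1$, where $\xi_i\sim\mathrm{Bern}(\pi_i(X_i))$ is drawn with fresh randomness. The probabilities $\pi_i$ are bounded away from zero.

A model $\mu_i$ maps $x$ to a distribution on $\mathcal Y$, and $\mu_if(x)$ denotes the integral of $f$ under it. Point predictions are a special case. Both $\mu_i$ and $\pi_i$ may depend on everything observed before time $i$.

The usual debiased estimate of $Qf$ is
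$$\Lambda_if=\mu_if(X_i)+\frac{\xi_i}{\pi_i(X_i)}\bigl(f(Y_i)-\mu_if(X_i)\bigr).$$
We regard $\Lambda_i$ as a random signed measure of total mass one. Given the past, $\Lambda_if$ has mean $Qf$ and variance
$$\operatorname{Var}_Qf+\mathbb E\Bigl[\Bigl(\frac1{\pi_i(X_i)}-1\Bigr)\bigl(f(Y_i)-\mu_if(X_i)\bigr)^2\Bigr].\tag{1}$$

**Assumption 2.1 (efficiency $r\in(0,1]$).** Given the past, $\operatorname{Var}(\Lambda_if)\le r^{-1}\operatorname{Var}_Qf$ for every $i$ and every bounded $f$.

In words, $N$ points of the stream estimate every mean as well as $rN$ labels.

Call a model **$\eta$-accurate** if $\mathbb E(f(Y)-\mu f(X))^2\le\eta\operatorname{Var}_Qf$ for all bounded $f$. By (1), $\eta$-accurate models and a constant labelling probability $\pi$ give
$$r=\frac{\pi}{\pi+\eta(1-\pi)}.\tag{2}$$
An effective sample size $n=rN$ then costs $\pi N=(\pi+\eta(1-\pi))\,n$ labels in expectation. This approaches $\eta n$ as cheap data become abundant.

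For example, a point prediction $\hat Y$ is $4\epsilon$-accurate if, for every set $B$,
$$\mathbb P(Y\in B,\ \hat Y\ne Y)\le\epsilon Q(B),\qquad \mathbb P(\hat Y\in B,\ \hat Y\ne Y)\le\epsilon Q(B).\tag{3}$$
To see this, center $f$ and use $(a-b)^2\le2a^2+2b^2$. For categorical labels, (3) bounds the false negatives and false positives of each class relative to its frequency. A small overall error rate would not suffice, since a constant prediction has a small error rate for a rare disease and carries no information.

For a bounded statistic $T:\mathcal Y^n\to\mathbb R$ and $N\ge n$, define
$$T^{\mathrm{ppi}}=\frac{(N-n)!}{N!}\sum_{\substack{i_1,\dots,i_n\le N\\ \text{distinct}}}(\Lambda_{i_1}\otimes\dots\otimes\Lambda_{i_n})\,T.\tag{4}$$
This debiases each argument of $T$ separately. The map $T\mapsto T^{\mathrm{ppi}}$ is linear and fixes constants. Moments of a base statistic always refer to $n$ i.i.d. labels from $Q$.

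**Theorem 2.2.** Under Assumption 2.1, if $n\le rN$, then
$$\mathbb E\,T^{\mathrm{ppi}}=\mathbb E\,T,\qquad \operatorname{Var}T^{\mathrm{ppi}}\le\frac{n}{rN}\operatorname{Var}T.$$
In particular, $\mathbb E(T^{\mathrm{ppi}})^2\le\mathbb E\,T^2$.

### 2.2 Hypothesis testing

Applied directly to an e-value, (4) can give a negative number. We instead use the identity $E=\int_0^\infty\bigl(E/(E+t)\bigr)^2dt$ and debias inside the square. For any measurable $E:\mathcal Y^n\to[0,\infty)$, set
$$\boxed{\;E^\star=\int_0^\infty\left[\Bigl(\frac{E}{E+t}\Bigr)^{\mathrm{ppi}}\right]^2dt.\;}\tag{5}$$

**Theorem 2.3.** Let $n\le rN$. Under every data distribution satisfying Assumption 2.1:

(i) $\mathbb E\,E^\star\le\mathbb E\,E$;

(ii) $\mathbb E\log E^\star\ge\mathbb E\log E$, provided the negative part of $\log E$ is integrable.

By (i), if $E$ is an e-value for a null hypothesis, then $E^\star$ is an e-value for that null together with Assumption 2.1. By (ii), it is at least as powerful in expected logarithm against all alternatives satisfying the assumption, simultaneously. The base e-value need not be bounded, Lipschitz or of product form, and the labelling probability is unrelated to its range.

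For anytime-valid inference, let $E^\star_N$ be built from the first $N$ points and a base e-value on $\lfloor rN\rfloor$ labels. Then $\sum_{N\le t}E^\star_N/(N(N+1))$ is nondecreasing with null expectation at most one, so it is an e-process. It loses at most $\log(t(t+1))$ in log-growth.

The exchange rate (2) cannot be improved at any data distribution.

**Proposition 2.4.** Fix a law of $(X,Y)$ and a constant $\pi$, and let $\mu$ be the conditional law of $Y$ given $X$. Let $\eta^*$ be the least $\eta$ for which $\mu$ is $\eta$-accurate, and let $r^*$ be the corresponding value of (2). Suppose $n>r^*N$.

Then for every $\eta>\eta^*$ there is a simple null, under which $\mu$ is $\eta$-accurate, with the following property. Under the fixed law, the likelihood ratio of $n$ labels has strictly larger expected logarithm than every e-value computed from $N$ points of the stream.

### 2.3 Confidence sets and general algorithms

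Inverting the e-values (5) over a family of nulls gives a confidence set at the nominal level. By Theorem 2.3(ii), its expected log-p-landscape is nowhere above that of the base procedure. We can also bound the measure of a confidence set, and convert algorithms that do not use e-values.

**Proposition 2.5.** Suppose Assumption 2.1 holds and $n\le rN$.

(i) Let $C$ be a jointly measurable confidence set on $n$ labels with miscoverage at most $\alpha$. Then $C^\star=\{\theta:(\mathbf 1[\theta\in C])^{\mathrm{ppi}}\ge\frac12\}$ has miscoverage at most $4\alpha$, and $\mathbb E\,\nu(C^\star)\le4\,\mathbb E\,\nu(C)$ for every $\sigma$-finite measure $\nu$.

(ii) Let $\mathcal A$ be an algorithm on $n$ labels with countably many outputs, and let $\mathcal A^\star\in\arg\max_a(\mathbf 1[\mathcal A=a])^{\mathrm{ppi}}$. Then $\mathbb P(\mathcal A^\star\ne a)\le4\,\mathbb P(\mathcal A\ne a)$ for every output $a$.

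### 2.4 Validity without trusting the model

So far the model must be accurate under the null as well as under the alternative. One usually wants a poor model to cost power but never validity.

For a test $T:\mathcal Z^n\to[0,1]$, write $\beta(P)=P^{\otimes n}T$ for its rejection probability. We say that $T$ has **margin $\Delta$ at $P_1$** if $\beta(P)\ge2/3$ whenever $\mathrm{TV}(P,P_1)\le\Delta$. For instance, a test with power $2/3$ against all laws $\varepsilon/2$-far from the null has margin $\varepsilon/2$ at every law that is $\varepsilon$-far.

For general hypotheses, trust is necessary even when there is a margin.

**Theorem 2.6.** For every $\eta\in(0,1/2]$ and for arbitrarily large $n$, there are a null hypothesis, an alternative with an $\eta$-accurate point model, and a level-$1/3$ test on $n$ labels with margin $\eta/64$ at that alternative, such that the following holds. No procedure using at most $n/136$ labels has both power $2/3$ and level $1/3$ over all joint laws whose labels satisfy the null. This is so even with adaptive labelling and a known law of $X$.

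Many common hypotheses have additional structure: from the data one can produce a copy that satisfies the null. Formally, suppose two known Markov kernels $\Gamma_1,\Gamma_0$ map a label $Y$ to a real observation and a null copy in a space $\mathcal Z$. Their laws are $P_1=Q\Gamma_1$ and $P_0=Q\Gamma_0$. We require that $P_0$ always satisfies the hypothesis, and that $P_1=P_0$ under the null.

| Hypothesis | Label $Y$ | Real observation | Null copy |
|---|---|---|---|
| Goodness of fit | one record | $Y$ | a draw from the null law |
| Equal laws of independent $A,B$ | two records | $(A,B)$ | $(A,A')$ |
| $A\perp B$ | two records | $(A,B)$ | $(A,B')$ |
| $A\perp B\mid C$, with the law of $A\mid C$ known | one record | $(A,B,C)$ | $A$ redrawn given $C$ |
| $A\perp B\mid C$, with $C$ cheap and discrete | two records matched on $C$ | $(A,B,C)$ | $(A,B',C)$ |

Matching uses only cheap data. If (3) holds for records with $\epsilon\le1/2$, a union bound gives it for pairs with $3\epsilon$. For matched pairs the same argument applies conditionally on $C$, which the model copies exactly.

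Algorithm 1 uses Theorem 2.2 only to choose bets, so an inaccurate model cannot affect validity. It also takes a reference law $R$ on $\mathcal Y$, and its power guarantee requires $|R-Q|\le\eta Q$. The law of an $\eta$-accurate point prediction has this property, as one sees by taking $f=\mathbf 1_B$ in the definition of accuracy. That law depends only on the cheap data, and we treat it as known.

> **Algorithm 1: Betting with an untrusted model**
>
> **Input:** base test $T$ on $\mathcal Z^n$, reference $R$, parameters $\eta,\Delta,\delta$.
>
> 1. Label each point independently with probability $\pi=\eta+1/(n\Delta)$.
> 2. On each of $k=\lceil\log(2/\delta)\rceil$ successive blocks of $O(n)$ points, compute a bet $f_j:\mathcal Z\to[-\pi/10,\pi/10]$ by Equation (11). Let $t_0$ be the end of the last block.
> 3. Output $E_t=1$ for $t\le t_0$, and afterwards
> $$E_t=\frac1k\sum_{j=1}^k\ \prod_{i=t_0+1}^t\bigl(1+\Lambda_i(\Gamma_1f_j-\Gamma_0f_j)\bigr).$$

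**Theorem 2.7.** Let $\pi=\eta+1/(n\Delta)\le1/40$ and $\alpha,\delta\in(0,1/2]$.

(i) If $P_1=P_0$, then $(E_t)$ is a positive martingale with $E_0=1$, for any models and any $R$.

(ii) Suppose the models are $\eta$-accurate, $|R-Q|\le\eta Q$, $\beta(P_0)\le1/3$, and $T$ has margin $\Delta$ at $P_1$. Then $\mathbb P(E_t\ge1/\alpha)\ge1-\delta$ for all $t\ge Cn\log\frac1{\alpha\delta}$, where $C$ is an absolute constant. The expected number of labels collected by the first such $t$ is
$$O\Bigl(\bigl(\eta n+1/\Delta\bigr)\log\frac1{\alpha\delta}\Bigr).$$

The condition $\beta(P_0)\le1/3$ holds for every level-$1/3$ base test. If $\pi>1/40$, repeating the base test on true labels already meets this label bound.

**Proposition 2.8.** Let $0<\eta\le1/20$, $0<\Delta\le1/100$ and $n=\lceil\Delta^{-2}\rceil$. There is a goodness-of-fit problem satisfying the hypotheses in Theorem 2.7(ii) for which every procedure with power $2/3$, and level $1/3$ for all models, uses $\Omega(\eta n+1/\Delta)$ labels in expectation.

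These results concern label cost. Formula (4) has exponentially many terms in general, and we have not optimized the constant in Theorem 2.7.

## 3 Case Studies

### 3.1 Goodness of Fit: Labels from a Large Alphabet

A specified law on $K$ categories can be tested against all $\varepsilon$-far alternatives with $O(\sqrt K/\varepsilon^2)$ labels (Valiant & Valiant, 2017). Theorem 2.7 reduces this to $O(\eta\sqrt K/\varepsilon^2+1/\varepsilon)$, with validity for every model. This covers the case where the model's errors are much larger than the effect, and most categories never appear among the labels.

### 3.2 Real-Valued Labels: Inference at a Given Resolution

Let $Y\in\mathbb R^d$ and suppose $\|\hat Y-Y\|\le\sigma$. Such a prediction need not be $\eta$-accurate for small $\eta$, because $f$ may oscillate rapidly. Our results still apply at coarser resolutions.

Let $B$ be the kernel that adds $\mathcal N(0,\tau^2I)$ noise. Cauchy–Schwarz and the $\chi^2$-divergence between Gaussians give
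$$(Bf(\hat y)-Bf(y))^2\le(e^{\sigma^2/\tau^2}-1)\operatorname{Var}_{B(y,\cdot)}f.$$
By (1) and the law of total variance, the measures $\Lambda_iB$ have efficiency $1$ for the law $QB$ whenever $\pi\ge1-e^{-\sigma^2/\tau^2}$. The proofs of Theorems 2.2 and 2.3 use only the conditional means and variances of the signed measures, so they apply to $\Lambda_iB$. Labelling a fraction $\sigma^2/\tau^2$ of the stream therefore matches any e-value computed from all $N$ labels observed with noise $\tau$, in any dimension.

### 3.3 Change-Point Detection: Streams Whose Law Varies

Suppose the points are independent with label laws $Q_i$, and Assumption 2.1 holds with $Q_i$ at time $i$. Let $\tilde Y_i$ equal $Y_i$ with probability $r$ and a blank $\bot$ otherwise, independently across $i$.

**Proposition 3.1.** For bounded $T$, the statistic $\bigl(\bigotimes_{i\le N}((1-r)\delta_\bot+r\Lambda_i)\bigr)T$ has the same mean as $T(\tilde Y_1,\dots,\tilde Y_N)$ and no larger variance. Theorem 2.3 and Proposition 2.5 hold with this operator in place of (4).

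For example, $\eta=\pi=0.01$ gives $r>1/2$. Labelling 1% of a window then matches any e-value for a change that uses a random half of its labels.

### 3.4 Causal Discovery: Costly Discrete Variables

Suppose a structure learning algorithm recovers the correct equivalence class from $n$ complete records with probability $1-\delta$. With a trusted $\eta$-accurate model and $\pi=\eta$, Proposition 2.5 recovers it with probability $1-4\delta$ from at most $2\eta n$ complete records in expectation, among $2n$ points. No union bound over graphs is needed.

With an untrusted model, Theorem 2.7 applies to each conditional independence query whose conditioning variables are cheap. It requires neither normality nor known conditional laws.

## Impact Statement

This work is theoretical. In applications, the guarantees of Sections 2.1–2.3 should be used only when the model's accuracy is known. Theorem 2.7 controls type-I error without that knowledge.

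## A Proofs

Let $\mathcal F_i$ contain all data and labelling decisions up to time $i$.

### Proof of Theorem 2.2

Symmetrizing $T$ leaves $T^{\mathrm{ppi}}$ and $\mathbb ET$ unchanged and does not increase $\operatorname{Var}T$. So assume $T$ is symmetric. For signed measures $m_i$, let
$$\Phi(m_1,\dots,m_N)=\binom Nn^{-1}\sum_{|S|=n}\Bigl(\bigotimes_{i\in S}m_i\Bigr)T.$$
With the other arguments fixed, $\Phi$ has the form $c+m_if$ for a bounded $f$.

Draw $Y_i'\sim Q$ independently of each other and of the stream. Set
$$\Lambda_i'=Q+r^{-1/2}(\delta_{Y_i'}-Q),\qquad H_i=\Phi(\Lambda_1,\dots,\Lambda_i,\Lambda'_{i+1},\dots,\Lambda'_N).$$
The variable $\Lambda_i'f$ has mean $Qf$ and variance $r^{-1}\operatorname{Var}_Qf$. Condition on $\mathcal F_{i-1}$ and $Y'_{i+1},\dots,Y'_N$. Then $H_i$ and $H_{i-1}$ have the same mean, and by Assumption 2.1, $H_i$ has no larger second moment. Since $H_N=T^{\mathrm{ppi}}$,
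$$\mathbb E\,T^{\mathrm{ppi}}=\mathbb EH_0,\qquad\mathbb E(T^{\mathrm{ppi}})^2\le\mathbb EH_0^2.\tag{6}$$

We compute the moments of $H_0$ with the decomposition of Hoeffding (1948). Let
$$h_k(y_1,\dots,y_k)=\Bigl(\bigotimes_{j\le k}(\delta_{y_j}-Q)\otimes Q^{\otimes(n-k)}\Bigr)T.$$
Each $h_k$ with $k\ge1$ integrates to zero in every argument. Hence the variables $h_{|I|}(Y'_I)$ are orthogonal for distinct index sets $I$, and $\operatorname{Var}T=\sum_{k\ge1}\binom nk\mathbb Eh_k^2$.

A set of size $k$ lies in a fraction $\binom nk/\binom Nk\le(n/N)^k$ of the sets $S$. Expanding the products gives
$$H_0=\sum_{k=0}^n r^{-k/2}\frac{\binom nk}{\binom Nk}\sum_{|I|=k}h_k(Y'_I).$$
Thus $\mathbb EH_0=h_0=\mathbb ET$, and
$$\operatorname{Var}H_0=\sum_{k\ge1}r^{-k}\frac{\binom nk^2}{\binom Nk}\mathbb Eh_k^2\le\sum_{k\ge1}\Bigl(\frac n{rN}\Bigr)^k\binom nk\mathbb Eh_k^2\le\frac n{rN}\operatorname{Var}T.\qquad\blacksquare$$

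### Proof of Theorem 2.3

Let $S_t=(E/(E+t))^{\mathrm{ppi}}$, so that $1-S_t=(t/(E+t))^{\mathrm{ppi}}$. Theorem 2.2 gives
$$\mathbb ES_t^2\le\mathbb E\frac{E^2}{(E+t)^2},\qquad\mathbb E(1-S_t)^2\le\mathbb E\frac{t^2}{(E+t)^2}.\tag{7}$$
Integrating the first inequality over $t$ proves (i).

For (ii), Cauchy–Schwarz gives
$$\frac{s^2}c+\frac{(1-s)^2}t\ge\frac1{c+t}\qquad(s\in\mathbb R,\ c,t>0).$$
Put $s=S_t$, take $c>E^\star$, integrate over $t\in(0,M)$, and let $c\downarrow E^\star$. This yields
$$\log\Bigl(1+\frac M{E^\star}\Bigr)\le1+\int_0^M\frac{(1-S_t)^2}t\,dt,$$
which is also trivially true when $E^\star=\infty$. Now take expectations, and use (7) together with
$$\int_0^M\frac{t\,dt}{(E+t)^2}=\log\Bigl(1+\frac ME\Bigr)+\frac E{E+M}-1.$$
After subtracting $\log M$ from both sides,
$$\mathbb E\log\Bigl(\frac1M+\frac1{E^\star}\Bigr)\le\mathbb E\log\Bigl(\frac1M+\frac1E\Bigr)+\mathbb E\frac E{E+M}.$$
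Both sides are finite at $M=1$ by the integrability assumption. As $M\to\infty$, the two logarithms decrease to $-\log E^\star$ and $-\log E$, and the last term tends to zero. Monotone convergence proves (ii). $\blacksquare$

### Proof of Proposition 2.4

Expectations refer to the fixed law. Since $1/r^*>N/n$, there is a bounded $f(Y)$ with mean zero and variance one such that, with $m=\mathbb E[f\mid X]$,
$$v:=\mathbb Em^2+\mathbb E(f-m)^2/\pi>N/n.$$
Let $s=m+(f-m)/\pi$. Take as null the law with density $1+\epsilon s$ relative to the fixed law. This density tends uniformly to one as $\epsilon\to0$, so $\mu$ is $\eta$-accurate under the null for small $\epsilon$.

The density ratio of an observed point is $1+\epsilon m$ if it is unlabelled and $1+\epsilon s$ otherwise. By Jensen's inequality, the expected logarithm of any e-value on the stream is at most the Kullback–Leibler divergence, which is
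$$\tfrac12N\epsilon^2\bigl((1-\pi)\mathbb Em^2+\pi\mathbb Es^2\bigr)+O(\epsilon^3)=\tfrac12N\epsilon^2v+O(\epsilon^3).$$
The density ratio of a label is $1+\epsilon\,\mathbb E[s\mid Y]$, and $\mathbb E\bigl(\mathbb E[s\mid Y]^2\bigr)\ge(\mathbb E\,sf)^2=v^2$. So the likelihood ratio of $n$ labels has expected logarithm at least $\frac12n\epsilon^2v^2+O(\epsilon^3)$. Since $nv>N$, this is strictly larger for small $\epsilon$. $\blacksquare$

### Proof of Proposition 2.5

For any event $B$ on $n$ labels, Theorem 2.2 and Markov's inequality give $\mathbb P(\mathbf 1_B^{\mathrm{ppi}}\ge\frac12)\le4\,\mathbb P(B)$. Apply this to $\{\theta\notin C\}$ at the true parameter to bound the miscoverage. Apply it to $\{\theta\in C\}$ and integrate over $\theta$ to bound the measure. This proves (i).

For (ii), let $S_b=(\mathbf 1[\mathcal A=b])^{\mathrm{ppi}}$. These numbers are absolutely summable with sum one, so a maximizer exists. Let $V=(1-S_a)^2+\sum_{b\ne a}S_b^2$. By Theorem 2.2, $\mathbb EV\le2\,\mathbb P(\mathcal A\ne a)$. If $\mathcal A^\star=b\ne a$, then $S_b+(1-S_a)\ge1$, and so $V\ge1/2$. Markov's inequality finishes the proof. $\blacksquare$

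### Proof of Theorem 2.6

Let $\epsilon=\eta/2$, take any integer $d\ge1$, and set $n=\lceil16d/\epsilon\rceil$. Let $\mathcal Y=\mathbb F_q^2$ for a sufficiently large prime $q$. The cheap datum $X$ is uniform on $\mathcal Y$ and is itself the prediction. With probability $1-\epsilon$ we have $Y=X$. Otherwise $Y$ is redrawn independently, as follows.

- Under the alternative, it is redrawn uniformly from $\mathcal Y$.
- Under the null, it is redrawn uniformly from the graph of an unknown polynomial of degree less than $d$.

Under the alternative, $Q$ is uniform and $\mathbb E(f(Y)-f(X))^2=2\epsilon\operatorname{Var}_Qf$. So the model is $\eta$-accurate.

*The base test.* Reject unless the graph of some polynomial of degree less than $d$ contains at least $\epsilon n/2$ of the labels, counted with multiplicity. By Chebyshev's inequality, the level is at most $4/(\epsilon n)\le1/4$.

Now take a law within $\epsilon/32$ of uniform, and couple its sample with a uniform sample. By Markov's inequality, fewer than $\epsilon n/4$ points differ with probability at least $7/8$. The probability that some $d+1$ points of the uniform sample lie on one such graph is at most $(n^2+\binom n{d+1})/q\le1/8$. Outside these two bad events, every graph contains fewer than $d+\epsilon n/4<\epsilon n/2$ points. So the test has margin $\epsilon/32=\eta/64$.

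*The lower bound.* Under the null, choose the polynomial uniformly at random. Consider a procedure with at most $n/136\le d/(8\epsilon)$ labels. Each new label is a redraw with probability $\epsilon$, independently of everything seen so far. So more than $d$ redraws occur with probability at most $1/8$.

A random polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct points. The first $d$ redraws can therefore be coupled under the two hypotheses, except with probability $d^2/q$. The two rejection probabilities differ by at most $1/8+d^2/q<1/3$. $\blacksquare$

### Proof of Theorem 2.7

For a bet $f$ with $|f|\le\pi/10$, let $G=\Gamma_1f-\Gamma_0f$ and $D_i=\Lambda_iG$. Then $|G|\le\pi/5$, so $|D_i|\le\pi/5+2/5\le1/2$. Given the past, $D_i$ has mean $(P_1-P_0)f$ for any model. This proves (i).

From now on assume the hypotheses of (ii). Since $\eta\le\pi$, Assumption 2.1 holds with $r=1/2$. So, given the past, $\mathbb ED_i^2\le2QG^2\le4(P_1+P_0)f^2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we obtain
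$$\mathbb E\Bigl[\frac1{1+D_i}\Bigm|\mathcal F_{i-1}\Bigr]\le1-\Psi(f),\qquad\Psi(f):=(P_1-P_0)f-8(P_1+P_0)f^2.\tag{8}$$
We show that each block produces a bet with $\Psi(f)\ge c/n$ with conditional probability at least $2/3$, for an absolute constant $c>0$.

**Step 1: locating the large discrepancies.** Let $R_j=R\Gamma_j$, so that $|R_j-P_j|\le\pi P_j$. Identify measures with their densities relative to $R_0+R_1$. Define
$$w=\mathbf 1[R_1>(1+10\pi)R_0]-\mathbf 1[R_1<(1-10\pi)R_0],\qquad A=\{w\ne0\},\qquad d=(P_1-P_0)w.$$
We will use $\frac{1-\pi}{1+\pi}\ge1-2\pi$ and $\frac{1+\pi}{1-\pi}\le1+3\pi$.

- Where $w=1$, we have $P_1\ge(1+10\pi)(1-2\pi)P_0\ge(1+6\pi)P_0$.
- Where $w=-1$, we have $P_1\le(1-10\pi)(1+3\pi)P_0\le(1-6\pi)P_0$.

It follows that
$$d=|P_1-P_0|(A)\ge2\pi(P_1+P_0)(A),\qquad|R_1-R_0|(A)\le\tfrac32d.\tag{9}$$

Clip $R_1$ into the band between $(1-10\pi)R_0$ and $(1+10\pi)R_0$. By (9), this changes it by at most $\frac32d$ in $L^1$. Restore total mass one by taking a convex combination with the upper or lower edge of the band. This costs at most $\frac32d$ more. The result is a probability measure $R'$ in the band with $\mathrm{TV}(R_1,R')\le\frac32d$.

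Let $K$ be the kernel that keeps $z$ with probability $\min(1,R'(z)/R_1(z))$ and otherwise draws from the normalization of $(R'-R_1)_+$. Then $R_1K=R'$. Neither $w$ nor $K$ depends on $Q$.

Put $P'=P_1K$. The bounds $R_1/(1+\pi)\le P_1\le R_1/(1-\pi)$ imply the same bounds between $P'$ and $R'$. They also show that $K$ moves a draw from $P_1$ with probability at most $\frac32d/(1-\pi)$. Hence
$$\mathrm{TV}(P_1,P')\le2d,\qquad P'=(1+h)P_0\quad\text{with }|h|\le15\pi\le\tfrac12.\tag{10}$$
Let $b=\beta(P')-\beta(P_0)$. We always have $b\ge-1/3$. If $2d\le\Delta$, the margin gives $b\ge1/3$.

**Step 2: extracting a witness from the base test.** We may assume $T$ is symmetric. For a list $z$ of at least $n$ points, let $\bar T(z)$ be the average of $T$ over its sublists of size $n$. For every list $z$ of length $2n$,
$$\sum_{j=1}^{2n}\bigl(\bar T(z)-\bar T(z_{-j})\bigr)^2\le\tfrac12,$$
where $z_{-j}$ omits the $j$th entry.

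To see this, let $S$ be a uniform $n$-subset of the indices, and let $\sigma_j=1$ if $j\in S$ and $\sigma_j=-1$ otherwise. The $j$th difference equals $\operatorname{Cov}(T(z_S),\sigma_j)$. The covariance matrix of $\sigma$ has norm $2n/(2n-1)\le2$. So the sum is at most $2\operatorname{Var}T(z_S)\le1/2$.

From $4n$ true labels and the known kernels, generate independent $Z'_1,\dots,Z'_{2n}\sim P'$ and $Z^0_1,\dots,Z^0_{2n}\sim P_0$. Define
$$g_i(z)=\bar T(Z'_{<i},z,Z^0_{>i})-\bar T(Z'_{<i},Z^0_{>i}),\qquad g=\sum_{i=1}^{2n}g_i.$$
The preceding inequality and exchangeability give
$$\mathbb E\,P'g_i^2\le\frac1{2i},\qquad\mathbb E\,P_0g_i^2\le\frac1{2(2n-i+1)}.$$
For each $i$, one of these bounds is at most $1/(2n)$. Since $P'$ and $P_0$ are within a factor of two of each other, both expectations are at most $1/n$. By Cauchy–Schwarz, $\mathbb E\,P_0g^2\le4n$.

Let $J=(P'-P_0)g=P_0(hg)$. The sum $\sum_i(g_i(Z_i')-g_i(Z_i^0))$ telescopes, so
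$$J=\bar T(Z')-\bar T(Z^0)-\sum_i\bigl(g_i(Z_i')-P'g_i\bigr)+\sum_i\bigl(g_i(Z_i^0)-P_0g_i\bigr).$$
Given $Z^0$, the first sum is a martingale in increasing $i$. Given $Z'$, the second is a martingale in decreasing $i$. Each has mean zero and second moment at most $2$. Therefore $\mathbb EJ=b$ and $\mathbb EJ^2\le(1+2\sqrt2)^2\le16$.

Now replace $g$ by its conditional expectation given the $4n$ labels. By Jensen's inequality, the mean of $J$ and both second-moment bounds are preserved. Each $g(z)$ is then a bounded statistic of $4n$ labels whose definition does not involve $Q$.

**Step 3: computing the witness from predictions.** Take a block of $N=8\ell n$ points, with $\ell=3456$. Let $\hat g(z)=g(z)^{\mathrm{ppi}}$ and $\hat J=P_0(h\hat g)$. By linearity, $\hat J=J^{\mathrm{ppi}}$. Conditionally on earlier blocks, Theorem 2.2 gives
$$\mathbb E\hat J=b,\qquad\operatorname{Var}\hat J\le16/\ell,\qquad\mathbb E\,P_0\hat g^2\le4n.$$
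By Chebyshev's and Markov's inequalities, the event
$$\mathcal G=\bigl\{|\hat J-b|\le\tfrac16,\ P_0\hat g^2\le24n\bigr\}$$
has conditional probability at least $2/3$. With $\theta=10^{-4}$, the block's bet is
$$f=\theta\,(u+70\pi w),\qquad u=\operatorname{clip}_{[-15\pi,\,15\pi]}\Bigl(\frac{\hat g}{144n}\Bigr).\tag{11}$$
It satisfies $|f|\le\pi/10$ whatever the data.

**Step 4: the bet is profitable.** Since $|h|\le15\pi$, clipping does not increase the pointwise distance to $h$. As $2uh-u^2=h^2-(u-h)^2$, on $\mathcal G$ we get
$$P_0(2uh-u^2)\ge\frac{2\hat J}{144n}-\frac{24n}{(144n)^2}=\frac{2\hat J-1/6}{144n}.\tag{12}$$
By (10) and $\pi\le1/40$,
$$(P_1-P_0)u\ge P_0(uh)-60\pi d,\qquad(P_1+P_0)u^2\le\tfrac52P_0u^2+12\pi d.$$
By (9), $(70\pi)^2(P_1+P_0)w^2\le2450\pi d$. Hence
$$(P_1-P_0)f\ge\theta\bigl(P_0(uh)+10\pi d\bigr),\qquad(P_1+P_0)f^2\le\theta^2\bigl(5P_0u^2+5000\pi d\bigr),$$
and so
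$$\Psi(f)\ge\theta\Bigl(\tfrac12P_0(2uh-u^2)+6\pi d\Bigr).$$
On $\mathcal G$ there are two cases.

- If $2d\le\Delta$, then $\hat J\ge1/6$, and (12) gives $\Psi(f)\ge\theta/(1728n)$.
- If $2d>\Delta$, then $6\pi d\ge3/n$ and $\hat J\ge-1/2$, and (12) gives $\Psi(f)\ge2\theta/n$.

In both cases $\Psi(f)\ge c/n$ with $c=\theta/1728$.

**Step 5: rejection.** Except with probability $3^{-k}\le\delta/2$, some block yields such a bet. Condition on $\mathcal F_{t_0}$, and let $W_t$ be the product in Algorithm 1 for that bet. By (8), $\mathbb E[1/W_t]\le e^{-c(t-t_0)/n}$. Since $E_t\ge W_t/k$, Markov's inequality gives
$$\mathbb P(E_t<1/\alpha)\le\frac\delta2+\frac k\alpha\,e^{-c(t-t_0)/n}.$$
Here $t_0=8\ell nk$. The right side is therefore at most $\delta$ for $t\ge Cn\log\frac1{\alpha\delta}$ with $C$ an absolute constant. The expected number of labels by time $t$ is $\pi t$, and $\pi n=\eta n+1/\Delta$. $\blacksquare$

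### Proof of Proposition 2.8

The null is $Y\sim\mathrm{Bern}(1/2)$. The prediction is $X\sim\mathrm{Bern}(1/2+3\Delta)$, and $R$ is its law. Under the alternative, $Y$ is obtained by flipping $X$ with probability $\epsilon=\eta/5$. This model is $\eta$-accurate, and $\mathbb EY\ge1/2+2.9\Delta$. By Chebyshev's inequality, rejecting when the mean of $n$ labels exceeds $1/2+\Delta$ has level at most $1/4$ and margin $\Delta$.

Now keep the law of $X$ and raise the flip probability at $X=1$ by
$$\gamma=\frac{3\Delta(1-2\epsilon)}{1/2+3\Delta}\le6\Delta.$$
The resulting joint law satisfies the null. The cheap data have the same law in both cases. Each label contributes Kullback–Leibler divergence at most
$$\frac{\gamma^2}{(\epsilon+\gamma)(1-\epsilon-\gamma)}\le\frac{2\gamma^2}{\epsilon+\gamma}.$$
Level $1/3$ and power $2/3$ require total divergence at least $\frac13\log2$. By the chain rule, the expected number of labels under the alternative is $\Omega(\epsilon/\gamma^2+1/\gamma)=\Omega(\eta n+1/\Delta)$. $\blacksquare$

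### Proof of Proposition 3.1

Let $L_i=(1-r)\delta_\bot+r\Lambda_i$. Given the past, $L_if$ has mean $\mathbb Ef(\tilde Y_i)$ and variance
$$r^2\operatorname{Var}(\Lambda_if)\le r\operatorname{Var}_{Q_i}f\le\operatorname{Var}f(\tilde Y_i).$$
Replace $L_N,\dots,L_1$ in turn by point masses at independent copies of the $\tilde Y_i$, exactly as in the proof of (6). This proves the first claim. The proofs of Theorem 2.3 and Proposition 2.5 use only that the operator is integration against a signed measure of mass one and does not increase second moments, so they apply unchanged. $\blacksquare$
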